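# Decentralized Deterministic Multi-Agent Reinforcement Learning: Global Convergence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosnit, Cai and Wynter (2021) gave decentralized actor-critic algorithms for deterministic policies on continuous action spaces, and showed that they approach the equilibria of an ODE defined by the critic. That result has no rate, and the equilibria can be unrelated to the average reward. We give on-policy and off-policy algorithms that converge almost surely to the set of globally optimal policies, with explicit rates and no assumption on features. The on-policy algorithm allows general state spaces and partial observability. With $N$ agents of dimension $d$, a single trajectory of length $\tilde O(N^k\epsilon^{-3-kd/2})$ yields a policy that no $k$ agents can jointly improve by more than $\epsilon$. We prove that this is optimal in both $N$ and $\epsilon$, up to logarithms, for $N$ ranging from logarithmic to superpolynomial in $1/\epsilon$.

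## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL) over a network, each agent sees its own reward and must learn about the team's reward from its neighbors. Zhang et al. [1] proved convergence of a consensus-based actor-critic method with stochastic policies. Grosnit, Cai and Wynter [2] carried this over to deterministic policies [3] on continuous action spaces. Their main results, Theorems 5 and 7 of [2], are asymptotic and describe the limit in terms of the critic's features. They leave continuous states and partial observability open.

Finite-time results for deterministic policies mostly concern one agent and first-order stationarity. The bounds of [4, 5] contain a residual error, the method of [6] estimates gradients by perturbing actions, and the global guarantee of [7] assumes gradient domination. In networked MARL, a stationary policy may still be improvable by a single agent [8]. For finite actions, Song, Mei and Bai [9] remove all unilateral improvements larger than $\epsilon$ by coordinate ascent. With $A_i$ actions for agent $i$, they use $\tilde O(\sum_iA_i/\epsilon^3)$ episodes, and their lower bound is of order $\sum_iA_i/\epsilon^2$.

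We make three contributions. (1) We prove almost sure convergence to the global optimum of the true average reward, at the minimax rate, in a model that contains the MDPs of [2]. (2) We bound, for one policy and all $k$ simultaneously, the gain available to any $k$ agents. (3) We prove lower bounds, valid even for centralized learners, which identify $N^k\epsilon^{-3-kd/2}$ as the sample complexity for large teams. For a fixed team they show that the exponent of $1/\epsilon$ is $3+kd/2-\Theta(1/N)$, with $k$ and $d$ held fixed.

## 2 Background

Agents $\mathcal N=[N]$ act in an MDP with a measurable state space $\mathcal S$. At time $t$, agent $i$ takes an action $a^i_t\in\mathbb R^n$. It receives a private reward $r^i_{t+1}\in[0,1]$ with conditional mean $R^i(s_t,a_t)$, and the next state has law $P(\cdot|s_t,a_t)$. We write $\bar R=\frac1N\sum_iR^i$.

Agent $i$ has a deterministic policy $\mu^i_{\theta^i}:\mathcal S\to\mathbb R^n$, with $\theta^i$ in a nonempty compact set $\Theta^i\subset[0,1]^m$. Smaller dimensions are padded with zeros. The policy may depend on the state only through a private observation. For $\theta\in\Theta=\prod_i\Theta^i$, let $P^\theta(\cdot|s)=P(\cdot|s,\mu_\theta(s))$ have invariant law $\nu_\theta$. The objective is
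$$J(\theta)=\int\bar R(s,\mu_\theta(s))\,\nu_\theta(ds).$$
For a coalition $I\subset\mathcal N$, put $\Theta^I=\prod_{i\in I}\Theta^i$, and define
$$\mathrm{Gap}_k(\theta)=\max_{|I|=k}\ \max_{\vartheta\in\Theta^I}J(\vartheta,\theta^{-I})-J(\theta).$$
This measures $k$-optimality in the sense of [10]. $\mathrm{Gap}_1$ is the Nash gap, whose vanishing already implies first-order stationarity on $\Theta$. $\mathrm{Gap}_N$ is the global suboptimality.

The agents know $N$ and their own indices, and share a clock. They do not observe each other's actions. Their only communication is one scalar consensus update $x^i\leftarrow\sum_jc^{ij}_tx^j$ per time step, where the random matrix $C_t=(c_t^{ij})$ respects a time-varying graph. When coalitions of two or more agents are used, the policy classes are common knowledge. Our assumptions are listed in the Appendix. They involve one integer $\Lambda\ge2$, which bounds the smoothness constants and the mixing times.

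The on-policy critic of [2] converges to the solution $\omega_\theta$ of a projected Bellman equation, and the actor follows $\nabla_a\hat Q_{\omega_\theta}$. This direction may carry no information about $J$. Take one agent with $\mu_\theta(s)=\theta\in[0,1]$, independent uniform states in $\{0,1\}$, and $R(s,a)=(s+h(a))/2$. Then $J(\theta)=1/4+h(\theta)/2$. Rewards enter the Bellman equation only through $R(s,\theta)-J(\theta)=s/2-1/4$. So for any fixed features, the limiting ODE is the same for $h$ and for $1-h$. If $h$ is strictly increasing, no point is a local maximum in both problems. A guarantee for $J$ therefore requires a change of algorithm.

## 3 Local Approximation of Deterministic Policies

We first construct features whose error is controlled by smoothness alone. Call $f:X\to\mathbb R$ *$L$-regular* if for each $x\in X$ there is a vector $g_x$ such that
$$|f(y)-f(x)-g_x^\top(y-x)|\le L\|y-x\|_1^2\qquad(y\in X).$$

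**Lemma 1.** *Let $X\subset[0,1]^D$ be nonempty and compact, let $q\ge1$ be an integer, and put $G=(D+1)q^D$. There are nodes $x_1,\dots,x_G\in X$ and features $\lambda_1,\dots,\lambda_G:X\to\mathbb R$ with the following property. If $f$ is $L$-regular and $|w_j-f(x_j)|\le\xi$ for all $j$, then*
$$\sup_{x\in X}\Big|\sum_jw_j\lambda_j(x)-f(x)\Big|\le(D+1)\big(\xi+LD^2/q^2\big).$$

*Proof.* Cover $[0,1]^D$ by $q^D$ closed cubes of side $1/q$. In each cube $U$ meeting $X$ we take a barycentric spanner [11]. That is, among the vectors $(1,x)$ with $x\in X\cap U$, we choose a basis of their span with maximal absolute determinant. By Cramer's rule, every such vector is a combination of these at most $D+1$ basis vectors, with coefficients in $[-1,1]$.

Assign each $x$ to one cube containing it, let $\lambda_j(x)$ be these coefficients, and set the other features to zero. Repeat nodes to bring their number to $G$. Then
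$$\sum_j\lambda_j(x)=1,\qquad\sum_j\lambda_j(x)x_j=x,\qquad\sum_j|\lambda_j(x)|\le D+1.$$
The error equals $\sum_j\lambda_j(x)[w_j-f(x)-g_x^\top(x_j-x)]$. Each bracket with a nonzero coefficient has absolute value at most $\xi+L(D/q)^2$. ∎

Fix $\theta\in\Theta$ and a coalition $I$ of size $k$.

**On-Policy Setting.** Apply Lemma 1 to $X=\Theta^I$, with $D=km$.

**Theorem 1 (Local Approximation – On Policy).** *Under Assumptions 2 and 3, $J$ is $3\Lambda^2$-Lipschitz in $\|\cdot\|_1$ and $14\Lambda^4$-regular on $\Theta$. Hence, if $|w_j-J(x_j,\theta^{-I})|\le\xi$ for all $j$, the function $\hat J=\sum_jw_j\lambda_j$ satisfies*
$$\sup_{\vartheta\in\Theta^I}|\hat J(\vartheta)-J(\vartheta,\theta^{-I})|\le(D+1)\big(\xi+14\Lambda^4D^2/q^2\big).$$

**Off-Policy Setting.** When $\mathcal S$ is finite and observed, the action dimension can replace the parameter dimension. Apply Lemma 1 to $X=[0,1]^D$, with $D=kn$. Suppose we have estimates of $\bar R(s,a)$ and $P(s'|s,a)$ at the actions $a=(x_j,\mu^{-I}_\theta(s))$.

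For $\vartheta\in\Theta^I$, combine these estimates with the weights $\lambda_j(\mu^I_\vartheta(s))$. This gives a reward vector $\hat R$ and a matrix. Replace each row of the matrix by an $\ell_1$-nearest probability vector to obtain $\hat P$. Set $\hat J(\vartheta)=\hat\nu\hat R$, where $\hat\nu$ is any stationary law of $\hat P$.

**Theorem 2 (Local Approximation – Off Policy).** *Under Assumptions 2–4, if all the estimates have error at most $\xi$, then*
$$\sup_{\vartheta\in\Theta^I}|\hat J(\vartheta)-J(\vartheta,\theta^{-I})|\le3\Lambda^2(D+1)\big(\xi+\Lambda D^2/q^2\big).$$

Both theorems are proved in the Appendix. From now on, $d=m$ in the on-policy setting and $d=n$ in the off-policy setting.

## 4 Algorithms

The two algorithms differ only in the critic, and neither uses random exploration. Their inputs are a largest coalition size $\bar k\le N$, accuracies $0<\epsilon_1\le\dots\le\epsilon_{\bar k}\le1$, a failure probability $\delta\in(0,1)$, and $\Lambda$. At *level* $k$ we set
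$$D=kd,\qquad\zeta=\frac{\epsilon_k}8,\qquad u=\frac{\zeta}{34D^3\Lambda^4},\qquad q=\lceil u^{-1/2}\rceil,\qquad G=(D+1)q^D,$$
$$b=\lceil4\Lambda\log(2N/u)\rceil,\qquad W=\lceil u^{-2}\log(6G\Lambda^2/\delta')\rceil,$$
with $\delta'$ given by (1) below. The *leader* of a coalition is its member of smallest index.

A *frame* consists of $b$ waiting steps, one probe step, and $b$ further steps. During the last $b$ steps, the agents run consensus on the rewards they received at the probe. The leader's final value is the frame's *sample*. Each critic call starts with $W$ frames under $\mu_\theta$, whose mean sample is denoted $\hat J_0$.

**On-Policy Critic.** For each node $x_j\in\Theta^I$, the agents run $W$ frames under the policy with parameter $(x_j,\theta^{-I})$. The leader takes $w_j$ to be the mean sample and forms $\hat J$ as in Theorem 1.

**Off-Policy Critic.** For each node $x_j\in[0,1]^D$, the agents run $W$ frames under $\mu_\theta$, except that the coalition plays $x_j$ at the probe. The leader groups the frames by the state $s$ at the probe. It estimates $\bar R$ by the mean sample and $P(\cdot|s,a)$ by the frequencies of the next state, using zero if $s$ did not occur. It forms $\hat J$ as in Theorem 2.

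**Proposals and Votes.** Let $q'=\lceil3\Lambda^2km/\zeta\rceil$. Each agent fixes one point of $\Theta^i$ in every cube of the grid of side $1/q'$ that meets $\Theta^i$. The products of these points form the *net* of $\Theta^I$. A *proposal* is a pair $(I,\vartheta)$ with $\vartheta$ in the net. It is encoded, through $I$ and the cube indices, as a positive integer of $\beta_k=\lceil\log_2(1+N^k(q')^{km})\rceil$ bits.

A *vote* computes the OR of one bit per agent. The agents run $b$ consensus steps starting from their bits, and repeat this $\lceil2N\log(N/\delta')\rceil$ times. An agent concludes 1 if any of its final values is positive.

The largest code held by any agent is found with $\beta_k$ votes, starting from the most significant bit. An agent votes 1 if it holds a code that extends the bits found so far by a 1.

> **Algorithm 1: Sweep at level $k$**
>
> 1. **Critic step.** Call the critic for each coalition $I$ of size $k$, in a fixed order.
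> 2. **Actor step.** The leader of each $I$ finds a maximizer $\vartheta$ of $\hat J$ on the net. It holds the proposal $(I,\vartheta)$ if $\hat J(\vartheta)>\hat J_0+\epsilon_k/2$.
> 3. **Consensus step.** Find the proposal $(I,\vartheta)$ with the largest code and set $\theta^I\leftarrow\vartheta$. If there is no proposal, the sweep is *idle*.

> **Algorithm 2: Networked deterministic actor-critic**
>
> 1. If $\bar k=N$, run one sweep at level $N$.
> 2. Set $k=1$. While $k\le\bar k$, run a sweep at level $k$, then set $k\leftarrow k+1$ if it was idle and $k\leftarrow1$ otherwise.
> 3. Follow $\mu_\theta$ until time $T$, and return $\theta$.

The improvement test comes from the coordinate ascent of [9]. Step 1 uses Aldous's idea [12] of shortening a local search by a coarse global one.

Let $\eta=\epsilon_N$ if $\bar k=N$, and $\eta=1$ otherwise. We set
$$S_k=\Big\lfloor\frac{6\eta}{\epsilon_k}\Big\rfloor,\qquad\delta'=\frac{\delta}{\sum_{k\le\bar k}S_k(N^k+\beta_k)},\qquad T=\sum_{k\le\bar k}S_kL_k,\tag{1}$$
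where
$$L_k=\binom Nk(G+1)W(2b+1)+\beta_k\lceil2N\log(N/\delta')\rceil b$$
is the length of a sweep at level $k$. Every agent ignores invalid codes and stops at time $T$ whatever has happened. Thus the run ends on time with $\theta\in\Theta$, even after a failed vote.

## 5 Convergence

Throughout this section, the on-policy algorithm is run under Assumptions 1–3 and the off-policy algorithm under Assumptions 1–4. All proofs are in the Appendix.

**Finite-Time Convergence.** We start with the critic.

**Theorem 3.** *Condition on the history at the start of a critic call. With probability at least $1-\delta'$,*
$$|\hat J_0-J(\theta)|\le\zeta\qquad\text{and}\qquad\sup_{\vartheta\in\Theta^I}|\hat J(\vartheta)-J(\vartheta,\theta^{-I})|\le\zeta.$$
*Likewise, a vote gives every agent the correct result with conditional probability at least $1-\delta'$.*

**Theorem 4.** *From any initial state and parameter, with probability at least $1-\delta$, Algorithm 2 returns $\theta$ with $\mathrm{Gap}_k(\theta)\le\epsilon_k$ for all $k\le\bar k$. Its number of steps satisfies*
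$$T\le C\Lambda^{9+2\bar kd}\log^3\!\Big(\frac{2Nm\Lambda}{\epsilon_1\delta}\Big)\sum_{k\le\bar k}\frac\eta{\epsilon_k}\Big(N^k\epsilon_k^{-2-kd/2}+Nm\Big),$$
*where $C$ depends only on $\bar k$ and $d$. In particular, for fixed $k,d,m,\Lambda$, one obtains $\mathrm{Gap}_k\le\epsilon$ in $\tilde O(N^k\epsilon^{-3-kd/2})$ steps.*

**Almost Sure Convergence.** Define
$$\alpha_k=3+\frac{kd}2-\frac{kd+6}{Nd+6}=\Big(3+\frac{kd}2\Big)\frac{Nd+4}{Nd+6}.$$
In epoch $j=1,2,\dots$, run Algorithm 2 with $\bar k=N$, $\epsilon_k=2^{-j/\alpha_k}$, $\delta=2^{-j}$, and $j+1$ in place of $\Lambda$. Let $T_j$ be the length of this epoch. After it, follow the returned policy for $jT_{j+1}$ steps. Let $\theta_t$ be the last parameter returned by time $t$. This procedure needs no knowledge of $\Lambda$.

**Theorem 5.** *There is a constant $C$ such that, almost surely, for all large $t$ and all $k\le N$,*
$$\mathrm{Gap}_k(\theta_t)\le\Big(\frac{C\log^Ct}{t}\Big)^{1/\alpha_k}.$$
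*In particular, $\max_\Theta J-J(\theta_t)=\tilde O(t^{-2/(Nd+4)})$, and $\theta_t$ converges to the set of global maximizers of $J$. The fraction of steps with $a_t\ne\mu_{\theta_t}(s_t)$ tends to zero.*

*Remark.* If the maximizer is unique, $\theta_t$ converges to it. Our off-policy algorithm chooses its own probes and optimizes $J$. The off-policy algorithm of [2] accepts a given behavior policy and optimizes the immediate reward under that policy's state distribution.

**Lower Bounds.** Consider all instances that satisfy Assumptions 1–4 with $\Lambda=4$, $m=n=d$ and two states. Let $T^*_k(\epsilon)$ be the least number of steps in which some learner attains $\mathrm{Gap}_k\le\epsilon$ with probability at least $2/3$ on each of them. The learner may be centralized and randomized, and may play arbitrary actions.

**Theorem 6.** *Fix $k,d\ge1$.*

*(a) There is $C=C(k,d)$ such that, if $\epsilon\le1/C$ and $C\log(1/\epsilon)\le N\le\exp(\epsilon^{-1/6})$, then*
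$$T_k^*(\epsilon)\ge\frac{N^k\,\epsilon^{-3-kd/2}}{C\log^{3+5kd/2}(N/\epsilon)}.$$

*(b) Fix $N\ge k$, and put $c=\lfloor(N-k)/2\rfloor$ and $h=\frac{kd+8}{cd+4}$. If $h<1$, then $T_k^*(\epsilon)=\Omega(\epsilon^{-(3+kd/2-h)})$ as $\epsilon\to0$.*

*(c) For fixed $N$, $T^*_N(\epsilon)=\Omega(\epsilon^{-2-Nd/2})$ as $\epsilon\to0$.*

Part (a) matches Theorem 4 up to logarithms. Part (b) and the exponent $\alpha_k$ bracket the optimal exponent for a fixed team. Both fall short of $3+kd/2$ by an amount of order $1/N$. Part (c) matches $\alpha_N=2+Nd/2$. It is the classical bound for noisy global optimization (see [13]), restated in our model.

The proof of (a) and (b) forces the learner through many searches in sequence. A direct chain of narrow bumps would not do, because bounded second derivatives make a high bump wide and hence easy to locate. We store the accumulated reward in wide bumps that require many agents to act correctly together. Each search is for a low, narrow bump, which then guides those agents to the next wide one.

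## 6 Conclusion

Networked agents with private rewards can learn globally optimal deterministic policies by scalar consensus along one trajectory. This replaces the feature-dependent limit of [2] by a guarantee on the average reward itself. For our on-policy algorithm, it also covers the continuous states and partial observations raised in [2].

The closest finite-time work is [9], whose method, run on a grid, corresponds to our bound $N\epsilon^{-3-d/2}$ for $k=1$ in an episodic model. We obtain a strictly smaller exponent for each fixed team, treat all coalition sizes at once, and prove that the extra factor $1/\epsilon$ and the factor $N^k$ are needed together.

The exact exponent for fixed $N$ and $k<N$ remains open. We have not optimized the dependence on $\Lambda$. Our bounds count samples and consensus steps, whereas the actor's search of the net takes computation exponential in $km$.

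## 7 Appendix

### Assumptions

Let $\mathcal F_t$ contain the history up to $s_t$, $r_t$ and $C_{t-1}$. The reward means and transition laws of Section 2 are conditional on $\mathcal F_t$ and $a_t$. Put $\Pi=\mathbf 1\mathbf 1^\top/N$.

**Assumption 1 (Random matrices).** $C_t$ is nonnegative and row stochastic, $\mathbb E[C_t|\mathcal F_t]$ is column stochastic, and $\|\mathbb E[C_t^\top(\mathrm{Id}-\Pi)C_t|\mathcal F_t]\|_2\le1-1/\Lambda$.

**Assumption 2 (Mixing).** For all $\theta\in\Theta$ and all states $s,s'$, the laws $(P^\theta)^\Lambda(\cdot|s)$ and $(P^\theta)^\Lambda(\cdot|s')$ are within total variation distance $1/2$.

**Assumption 3 (Smoothness).** The policies are defined for all $\theta\in[0,1]^{Nm}$. For every $s$ and every measurable $v:\mathcal S\to[0,1]$, the maps $\theta\mapsto\bar R(s,\mu_\theta(s))$ and $\theta\mapsto P^\theta v(s)$ are twice differentiable there. Their first and second partial derivatives are bounded by $\Lambda$ in absolute value.

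**Assumption 4 (Off-policy only).** $\mathcal S$ is finite and observed. For $\theta\in\Theta$, we have $\nu_\theta(s)\ge1/\Lambda$ and $\mu_\theta(s)\in[0,1]^{Nn}$. The functions $\bar R(s,\cdot)$ and $P(s'|s,\cdot)$ are twice differentiable, with first and second partial derivatives bounded by $\Lambda$.

These assumptions remain true when $\Lambda$ is increased. Assumption 1 is the network condition of [2], in the conditional and uniform form used in its proofs.

The other assumptions hold for the MDPs of [2]. There, $\mathcal S$ is finite, rewards are bounded, $P$ and $R^i$ have bounded first and second derivatives, $\mu$ is $C^2$ around the compact set $\Theta$, and each $P^\theta$ is irreducible and aperiodic. Extending $\mu$ by a smooth cutoff and rescaling affinely gives the range and smoothness conditions. By Wielandt's bound, all entries of $(P^\theta)^{|\mathcal S|^2}$ are positive. By compactness they are at least some $p_0>0$, uniformly on $\Theta$. Hence $\nu_\theta\ge p_0$, and every $|\mathcal S|^2$ steps contract total variation by a factor $1-p_0$.

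### Proof of Theorem 1

Write $\operatorname{sp}(v)=\sup v-\inf v$. For measurable $v:\mathcal S\to[0,1]$, Assumption 2 gives $\operatorname{sp}((P^\theta)^tv)\le2^{-\lfloor t/\Lambda\rfloor}$. So $V=\sum_{t\ge0}((P^\theta)^tv-\nu_\theta v)$ converges uniformly, and
$$v+P^\theta V-V=\nu_\theta v,\qquad\operatorname{sp}(V)\le2\Lambda.\tag{2}$$
Let $\theta'\in\Theta$ and $\varrho=\|\theta'-\theta\|_1$. Integrating (2) against $\nu_{\theta'}$ and using Assumption 3,
$$|\nu_{\theta'}v-\nu_\theta v|=|\nu_{\theta'}(P^{\theta'}-P^\theta)V|\le2\Lambda^2\varrho.\tag{3}$$

Now take $v(s)=\bar R(s,\mu_\theta(s))$. With the corresponding $V$, define
$$F(s,\theta')=\bar R(s,\mu_{\theta'}(s))+P^{\theta'}V(s),\qquad A(s)=F(s,\theta')-F(s,\theta).$$
By (2), $J(\theta')-J(\theta)=\nu_{\theta'}A$. The first and second partial derivatives of $F(s,\cdot)$ are bounded by $\Lambda+2\Lambda^2\le3\Lambda^2$. Thus $|A|\le3\Lambda^2\varrho$, which is the Lipschitz bound.

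By (3), $|(\nu_{\theta'}-\nu_\theta)A|\le12\Lambda^4\varrho^2$. With $g_\theta=\int\nabla F(s,\theta)\nu_\theta(ds)$, Taylor's formula gives $|\nu_\theta A-g_\theta^\top(\theta'-\theta)|\le\frac32\Lambda^2\varrho^2$. So $J$ is $14\Lambda^4$-regular, and Lemma 1 completes the proof. ∎

### Proof of Theorem 2

Let $R$ and $P$ be the true reward vector and transition matrix at $(\vartheta,\theta^{-I})$. By Lemma 1, each interpolated entry has error at most $\xi'=(D+1)(\xi+\Lambda D^2/q^2)$. Assumption 4 implies $|\mathcal S|\le\Lambda$. Projection at most doubles the $\ell_1$ error of a row, so each row of $\hat P-P$ has $\ell_1$ norm at most $2\Lambda\xi'$.

Take $V$ from (2) for this policy, with $v=R$, and multiply that equation by $\hat\nu$. Since $\hat\nu\hat P=\hat\nu$,
$$J(\vartheta,\theta^{-I})=\hat\nu R+\hat\nu(P-\hat P)V.$$
The rows of $P-\hat P$ sum to zero. The error of $\hat J(\vartheta)$ is therefore at most $\xi'+2\Lambda\xi'\operatorname{sp}(V)/2\le3\Lambda^2\xi'$. ∎

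### Proof of Theorem 3

*Consensus.* Let $x\in[0,1]^N$ be $\mathcal F_t$-measurable, and put $y=C_{t+b-1}\cdots C_tx$. Row stochasticity gives $y\in[0,1]^N$. Column stochasticity in conditional mean makes the average of the coordinates a martingale.

Since $(\mathrm{Id}-\Pi)C_t=(\mathrm{Id}-\Pi)C_t(\mathrm{Id}-\Pi)$, each step multiplies the expected squared distance from consensus by at most $1-1/\Lambda$. By the choice of $b$,
$$\Big|\mathbb E[y^i|\mathcal F_t]-\frac1N\sum_jx^j\Big|\le\sqrt N(1-1/\Lambda)^{b/2}\le\min\Big\{u,\frac1{2N}\Big\}.\tag{4}$$

*Votes.* If all bits are 0, all outputs are 0. Otherwise (4) gives $\Pr(y^i>0|\mathcal F_t)\ge1/(2N)$ in each repetition. A given agent therefore misses in all repetitions with probability at most $\delta'/N$. A union bound proves the claim.

*Concentration.* Given the history at the start of a frame, the state at the probe is within total variation $2^{-\lfloor b/\Lambda\rfloor}\le u$ of stationarity. Given the history at the probe, the mean of the sample is within $u$ of $\bar R(s,a)$, by (4).

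By the Azuma–Hoeffding inequality, an average of $W$ adapted $[0,1]$-valued variables is within $u$ of the average of their conditional means, except with probability $2e^{-2Wu^2}$. We use this at most $3G\Lambda^2$ times, so the total failure probability is at most $\delta'$.

*On-policy critic.* Condition each sample on the start of its frame. Then $\hat J_0$ and every $w_j$ have error at most $3u$. Since $q^{-2}\le u$, Theorem 1 bounds the error of $\hat J$ by
$$(D+1)(3+14\Lambda^4D^2)u\le34D^3\Lambda^4u=\zeta.$$

*Off-policy critic.* The bound for $\hat J_0$ is unchanged. Fix a node and a state $s$, and let $E$ be the indicator that a frame's probe occurs at $s$. Concentration for $E$, conditioned on the start of the frame, gives at least $W(1/\Lambda-2u)\ge W/(2\Lambda)$ such frames.

Next apply concentration, conditioned on the history at the probe, to $E$ times the sample and to $E$ times the indicator of each next state. After division by the number of visits, all estimates have error at most $2\Lambda u+u\le3\Lambda u$. Theorem 2 bounds the error of $\hat J$ by $24D^3\Lambda^3u\le\zeta$. ∎

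### Proof of Theorem 4

Consider the run for as long as every critic call and vote succeeds. All agents then follow the same schedule. A move at level $k$ increases $J$ by more than $\epsilon_k/2-2\zeta=\epsilon_k/4$.

By the Lipschitz bound of Theorem 1, restricting to the net loses at most $\zeta$. So if a coalition $I$ has no proposal,
$$\max_{\vartheta\in\Theta^I}J(\vartheta,\theta^{-I})-J(\theta)\le\epsilon_k/2+3\zeta\le\epsilon_k.$$
An idle sweep at level $k$ thus certifies $\mathrm{Gap}_k(\theta)\le\epsilon_k$. A move at level $N$ lands within $3\zeta$ of the optimal value. In all cases, Step 2 starts with $\max J-J(\theta)\le\eta$.

Divide Step 2 into passes, each starting at level 1 and ending with a move or with termination. A pass contains at most one sweep at level $k$. If a pass other than the last contains one, it ends with a move at a level at least $k$, which gains more than $\epsilon_k/4$. Including Step 1, at most $4\eta/\epsilon_k+2\le6\eta/\epsilon_k$ sweeps at level $k$ are started, hence at most $S_k$.

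So at most $\sum_kS_k(N^k+\beta_k)$ calls and votes are started up to the first failure. By Theorem 3 and (1), none fails with probability at least $1-\delta$. In that event Step 2 ends by time $T$. Its last pass is idle at all levels and leaves $\theta$ unchanged, which proves all the gap bounds.

Finally, let $\ell=\log(2Nm\Lambda/(\epsilon_1\delta))$. With constants depending only on $\bar k$ and $d$,
$$G=O(u^{-D/2}),\quad W=O(u^{-2}\ell),\quad b=O(\Lambda\ell),\quad\beta_k=O(m\ell),\quad\log(N/\delta')=O(\ell).$$
Substituting in (1) gives the bound on $T$. ∎

### Proof of Theorem 5

Theorem 4 applies to every epoch with $j+1\ge\Lambda$, conditionally on its past. By the Borel–Cantelli lemma, almost surely all but finitely many epochs return a policy with $\mathrm{Gap}_k\le2^{-j/\alpha_k}$ for every $k$.

In epoch $j$ we have $\eta=2^{-2j/(Nd+4)}$, so $\eta\,\epsilon_k^{-3-kd/2}=2^j$ for every $k$. Thus $T_j\le Cj^C2^j$, where $C$ may change from line to line. Also $T_j\ge\epsilon_1^{-2}=2^{2j/\alpha_1}$. If $j$ is the last epoch completed by time $t$, then
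$$2^{2j/\alpha_1}\le t\le\sum_{i\le j+1}iT_i\le Cj^C2^j.$$
Hence $j=O(\log t)$ and $2^{-j}\le C\log^Ct/t$, which gives the rates.

Continuity of $J$ on the compact set $\Theta$ gives convergence to the set of maximizers. The fraction of time spent inside epochs is at most $\sum_{i\le j+1}T_i\big/\sum_{i\le j+1}iT_i$, which tends to zero. ∎

### Proof of Theorem 6

The hard instances have
$$\mathcal S=\{0,1\},\quad R^i(s,a)=s,\quad P(1|s,a)=f(a),\quad\mu^i_{\theta^i}(s)=\theta^i\in[0,1]^d,\quad C_t=\Pi.$$
Here $f:\mathbb R^{Nd}\to[1/2,3/4]$ is smooth, with first and second partial derivatives bounded by 1. The assumptions hold with $\Lambda=4$, and $J=f$. Each step reveals one Bernoulli variable with mean $f(a_t)$.

We use the bound $\mathrm{kl}(x,x')\le6(x-x')^2$ for Bernoulli means in $[1/2,3/4]$. In Steps 1 and 2, $C$ denotes absolute constants.

The construction draws on three known ideas. Step 1 is a continuous form of syndrome decoding for the Hamming code. Registers that take turns appear in hardness proofs for local search [15]. Progress counters are standard in lower bounds based on hidden chains [14].

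**Step 1: a hidden target that is always within reach.**

**Lemma 2.** *Let $r\ge0$ and $q\ge1$ be integers, and put $\omega=8(r+1)$ and $B=(2^rq^d/e)^k$. There is a random smooth $[0,1]$-valued function $g$ of the actions $y\in\mathbb R^{k2^rd}$ of $k2^r$ agents such that:*

1. *from every point of the unit cube, some $k$ agents can move within the cube to make $g=1$;*
2. *$\mathbb E\,g(y)\le1/B$ for every $y$;*
3. *the partial derivatives of order $j\in\{1,2\}$ are bounded by $C(\omega^2q)^j$.*

*Proof.* First let $k=1$, and index the agents by $v\in\{0,1\}^r$. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. Choose smooth 1-periodic functions $\psi$ and $\varphi_q$ with values in $[0,1]$ as follows.

- $\psi=1$ where $\|x\|\le1/4+1/\omega$, and $\psi=0$ where $\|x\|\ge1/4+2/\omega$.
- $\varphi_q(0)=1$, and $\varphi_q=0$ where $\|x\|\ge1/(3q)$.

Their derivatives of order $j\le2$ can be bounded by $C\omega^j$ and $Cq^j$ respectively. With independent uniform phases $\sigma_j,\tau_l\in[0,1]$, set
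$$g(y)=\prod_{j=1}^r\psi\Big(\sum_vv_jy^v_1-\sigma_j\Big)\prod_{l=1}^d\varphi_q\Big(\omega\sum_vy^v_l-\tau_l\Big).$$
Then $\mathbb Eg(y)\le(1/2+4/\omega)^rq^{-d}\le e2^{-r}q^{-d}$, which is property 2. Each coordinate occurs in at most $r$ factors $\psi$ and one factor $\varphi_q$. Since $r\omega+\omega q\le2\omega^2q$, the product rule gives property 3.

For property 1, choose the agent $v$ that has $v_j=1$ exactly when the $j$th argument of $\psi$ is farther than $1/4$ from $\mathbb Z$. Add to $y^v$ the vector in $[1/2,1/2+1/\omega)^d$ that makes every argument of $\varphi_q$ an integer. Every argument of $\psi$ is now within $1/4+1/\omega$ of $\mathbb Z$, so $g=1$. Reducing $y^v$ modulo 1 returns it to the cube without changing $g$.

For general $k$, multiply $k$ independent copies on disjoint groups of agents. ∎

**Step 2: the instance.** Choose positive integers $c,p,K$ with $2c+k2^r\le N$. Two groups of $c$ agents form *registers* 0 and 1. Another $k2^r$ agents are *scouts*, with joint action $y$. Any remaining agents have no effect.

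Each register agent has a label in $\{0,\dots,p\}^d$, so a register has $M=(p+1)^{cd}$ possible contents. Draw keys $z_1,\dots,z_K$ uniformly from these contents, and functions $g_0,\dots,g_{K-1}$ from Lemma 2, all independently.

A label profile $x$ *holds* $z_j$ if register $j\bmod2$ has content $z_j$. Its *rank* is the largest such $j$, or 0 if there is none. Let $\mathrm{match}_j(x)$ count the agents of register $j\bmod2$ whose label agrees with $z_j$. Put $\Delta=c+1$. If $x$ has rank $j$, define
$$\Phi(x,y)=\Delta j+g_j(y)\big(1+\mathrm{match}_{j+1}(x)\big),\tag{5}$$
omitting the second term when $j=K$. For $j<K$ that term is at most $c$, since $x$ does not hold $z_{j+1}$. Hence $0\le\Phi\le\Delta K$.

Labels are obtained from actions by random rounding. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Round each real register coordinate $w$ independently, with $\Pr(\text{label}\ge j)=\chi(pw-j+1)$ for $1\le j\le p$. Call the resulting profile $X(a)$.

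Let $\phi(a^i)=\prod_{l=1}^d\varphi_1(pa^i_l)$. If $a^i\in[0,1]^d$ and $\phi(a^i)>0$, agent $i$ has a deterministic label. Every label is produced by a grid point at which $\phi=1$. With $\gamma=3\epsilon$, set
$$f(a)=\frac12+\gamma\,\mathbb E\,\Phi(X(a),y)+\frac\gamma2\sum_{i\text{ in a register}}\phi(a^i),$$
where the expectation is over the rounding only.

For a function $F$ of one rounded coordinate,
$$\mathbb EF=F(0)+\sum_{j=1}^p(F(j)-F(j-1))\chi(pw-j+1),$$
and locally at most one summand varies. Each differentiation in a register coordinate therefore costs a factor $Cp$. The partial derivatives of $f$ of orders 1 and 2 are thus bounded by

- $Cp^2\gamma\Delta K$ in register coordinates,
- $C\omega^4q^2\gamma\Delta$ in scout coordinates,
- $Cp\,\omega^2q\,\gamma\Delta$ for mixed derivatives.

For a large absolute constant $C_0\ge8$, all of these are at most 1 provided that
$$C_0p^2\gamma\Delta K\le1,\qquad C_0\omega^4q^2\gamma\Delta\le1.\tag{6}$$
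Under (6), each of the last two terms of $f$ lies in $[0,1/8]$. So $f$ is admissible.

**Step 3: if $\mathrm{Gap}_k(a)\le\epsilon$, the labels are deterministic and have rank $K$.** Suppose a register agent has $\phi(a^i)=0$. Moving it to the grid point of its best label does not decrease $\mathbb E\Phi$, and increases the last term of $f$ by $\gamma/2>\epsilon$. So all labels are deterministic.

Suppose their rank is $j<K$. If $g_j(y)\le1/2$, then by Lemma 2 some $k$ scouts can gain at least $\gamma/2$.

If $g_j(y)>1/2$, take an agent of register $(j+1)\bmod2$ that disagrees with $z_{j+1}$, and move it to the correct grid point. The last term of $f$ does not decrease. Neither does the rank, because for $j\ge1$ the key $z_j$ is held by the other register. If the rank stays $j$, the gain is at least $\gamma g_j(y)>\gamma/2$. If it rises, the gain is at least $\gamma(\Delta-c)=\gamma$. Every case contradicts $\mathrm{Gap}_k(a)\le\epsilon$.

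**Step 4: reaching rank $K$ takes many samples.**

**Lemma 3.** *Let $Q=\lfloor B/(768\gamma^2\Delta^2)\rfloor\ge1$. Assume (6) and*
$$16K^2Q\le M.\tag{7}$$
*If $T+1\le KQ/2$, a learner using $T$ steps attains $\mathrm{Gap}_k\le\epsilon$ with probability less than $1/3$, averaged over the instance.*

*Proof.* Let the learner submit queries $(x,y,o)$ with $o\in[0,1/8]$, and receive a Bernoulli answer with mean $1/2+o+\gamma\Phi(x,y)$. It can simulate a step of the MDP by doing the rounding itself. Treat its rounded output as query $T+1$. By Step 3, success requires that query to have rank $K$. Let the learner continue arbitrarily afterwards.

We define an auxiliary oracle with a counter $j$, initially 0. When a query arrives, the counter first increases by one if $j<K$ and the query holds $z_{j+1}$. The oracle then answers using (5), computing the rank only from keys whose index is at most the counter. With counter $j$, its answers depend only on $z_1,\dots,z_{j+1}$ and $g_0,\dots,g_j$.

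Call a query a *jump* if it arrives with counter $j$ and holds some $z_i$ with $i\ge j+2$. The true and auxiliary oracles can be coupled to agree until the first jump. In the auxiliary experiment, the event that a given query arrives with counter at most $i-2$, together with the query on that event, is independent of $z_i$. A jump among the first $T+1$ queries therefore has probability at most $(T+1)K/M\le1/32$.

*Stage* $j<K$ begins when the counter takes the value $j$, before the answer to the current query. Call the stage *short* if one of the next $Q$ queries holds $z_{j+1}$. Condition on the history at its beginning, and on $z_1,\dots,z_j$ and $g_0,\dots,g_{j-1}$. The pair $(g_j,z_{j+1})$ has not yet been used, so it retains its original law.

Compare two continuations of $Q$ answers, with the counter frozen at $j$. Under $\mathbb P_1$, answers follow the auxiliary rule. Under $\mathbb P_0$, the second term of (5) is deleted at rank $j$. Freezing changes nothing until a query holds $z_{j+1}$, so $\mathbb P_1$ gives the correct probability that the stage is short.

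Under $\mathbb P_0$, the queries are independent of $(g_j,z_{j+1})$. Hence $\mathbb P_0(\text{short})\le Q/M\le1/16$. The two answer means differ by at most $\gamma\Delta g_j(y)$. The chain rule and Lemma 2 give, for the joint laws of the hidden pair and the transcript,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le6Q\gamma^2\Delta^2/B\le1/128.$$
By Pinsker's inequality, $\mathbb P_1(\text{short})\le1/8$. The expected number of short stages is thus at most $K/8$.

A completed stage that is not short uses more than $Q$ queries. To reach counter $K$ within $KQ/2$ queries, at least $K/2$ stages must therefore be short. By Markov's inequality this has probability at most $1/4$. Success requires either this event or a jump, and $1/4+1/32<1/3$. ∎

Under (6) and (7), every learner therefore fails on some instance unless $T+1>KQ/2$.

**Step 5: choice of parameters.** In (a) and (b), take $q=\lfloor(C_0\omega^4\gamma\Delta)^{-1/2}\rfloor$.

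*(a)* Set
$$p=1,\qquad c=\lceil(kd+k+4)\log_2(N/\epsilon)\rceil,\qquad r=\Big\lfloor\log_2\frac N{2k}\Big\rfloor,\qquad K=\Big\lfloor\frac1{C_0\gamma\Delta}\Big\rfloor.$$
For a large enough constant $C(k,d)$, the hypotheses give $N\ge\max\{4c,2k\}$, so there are enough agents. Both $\omega$ and $\Delta$ are $O(\log(N/\epsilon))=O(\epsilon^{-1/6})$. Hence $q,K,Q\ge1$ for small $\epsilon$, and (6) holds.

Since $K\le1/\epsilon$ and $B\le N^k\epsilon^{-kd/2}$, we have $16K^2Q\le N^k\epsilon^{-4-kd/2}\le2^c\le M$. This is (7). Finally $2^r\ge N/(4k)$, so
$$KQ=\Omega\big(N^k(\gamma\Delta)^{-3}(\omega^4\gamma\Delta)^{-kd/2}\big),$$
which gives the stated bound.

*(b)* Use the stated $c$ and $h$, and set $r=0$, $p=\lfloor\epsilon^{-h/2}\rfloor$ and $K=\lfloor\kappa\epsilon^{h-1}\rfloor$. Then $Q=\Theta(\epsilon^{-2-kd/2})$ and $M\ge\epsilon^{-hcd/2}$. The definition of $h$ gives
$$K^2Q=O(\kappa^2\epsilon^{2h-4-kd/2})=O(\kappa^2\epsilon^{-hcd/2}).$$
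Also $p^2\gamma\Delta K\le3\Delta\kappa$. A small constant $\kappa=\kappa(N,d,k)>0$ therefore ensures (6) and (7). Since $h<1$, we have $K\ge1$ for small $\epsilon$, and $KQ=\Omega(\epsilon^{h-3-kd/2})$.

*(c)* Take $f=1/2+2\epsilon g$, with $g$ from Lemma 2 for $k=N$, $r=0$ and $q=\lfloor(2C_08^4\epsilon)^{-1/2}\rfloor$. This is admissible for small $\epsilon$, and success requires $g\ge1/2$ at the output.

If all answers were fair coins, that event would have probability at most $2/B$. For $T\le B/(3072\epsilon^2)$, the divergence from this experiment to the true one is at most $24T\epsilon^2/B\le1/128$. The success probability is then at most $2/B+1/16$, which is below $1/3$ for small $\epsilon$. Since $B=\Theta(\epsilon^{-Nd/2})$, the claim follows. ∎

## References

[1] K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.

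[2] A. Grosnit, D. Cai, L. Wynter. Decentralized deterministic multi-agent reinforcement learning. arXiv:2102.09745, 2021.

[3] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

[4] H. Xiong, T. Xu, L. Zhao, Y. Liang, W. Zhang. Deterministic policy gradient: Convergence analysis. *UAI*, 2022.

[5] N. Saxena, S. Khastagir, S. Kolathaya, S. Bhatnagar. Off-policy average reward actor-critic with deterministic policy search. *ICML*, 2023.

[6] H. Kumar, D. Kalogerias, G. Pappas, A. Ribeiro. Zeroth-order deterministic policy gradient. arXiv preprint, 2020.

[7] A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.

[8] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

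[9] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

[10] J. Pearce, M. Tambe. Quality guarantees on $k$-optimal solutions for distributed constraint optimization problems. *IJCAI*, 2007.

[11] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[12] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

[13] Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. *NeurIPS*, 2018.

[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[15] A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 1991.
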